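\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\numberwithin{equation}{section}

\title{Class-Optimal Locally Private Hypothesis Selection\\ in Logarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider hypothesis selection with $\eps$-local differential privacy. From privatized samples of an unknown distribution $h$, one must choose a member of a class $\cF$ of $k$ distributions whose total variation distance from $h$ is at most $C$ times the smallest possible, plus $\alpha$. Pour, Ashtiani and Asoodeh achieved $C=9$ with failure probability $\beta$ from $O\big(\frac{k\log^2(1/\beta)}{\alpha^2\min\{\eps^2,1\}}\big)$ samples. That bound is tight only for the hardest classes, and only for bounded $\eps$ and $1/\beta$.

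We give a bound that adapts to the class. We define the \emph{conflict complexity} $\kappa$ of $\cF$, which is at most linear in $k$ and can be exponentially smaller. We show that $O(\kappa\log(k/\beta))$ samples suffice for $C=3$, and that any constant $C>3$ is achievable with this many samples in $O(\log k)$ rounds. For \emph{every} class, when $\eps\le1$ and $\beta\le1/k$, the bound is optimal up to constant factors in the sample size, in $C$ and in $\alpha$. Any algorithm with this guarantee needs $\Omega(\log k/\log\log k)$ rounds.

We also determine the worst-case sample complexity for all $\eps$ and $\beta$. At $C=9$ it is $\Theta\big(\frac{k\log(1/\beta)}{\alpha^2\min\{\eps,\eps^2\}}+\frac{\log(k/\beta)}{\alpha^2}\big)$, and $O(\log\log k)$ rounds attain it whenever $\eps\le k/\log\log k$.
\end{abstract}

\section{Introduction}

In hypothesis selection, a learner holds a list $\cF$ of $k$ candidate distributions and observes independent samples from a distribution $h$ that need not be on the list. It must name a candidate that fits $h$ almost as well as the best one. A number of samples logarithmic in $k$ is enough, both without privacy~\cite{DL01} and with a trusted curator~\cite{BKSW19}.

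Under local differential privacy (LDP), each sample is randomized before the learner sees it. The learner must then decide what to ask about each sample, and some classes require $\Omega(k)$ samples~\cite{DR19,GKK20}. Interaction helps, because later questions can depend on earlier answers. Since each round means another exchange with the users, the number of rounds is a second resource to be saved.

Pour, Ashtiani and Asoodeh~\cite{PAA24} matched the linear lower bound using $O(\log\log k)$ rounds. Their algorithm pays this linear price on every class, however easy. In this paper we identify the property of a class that determines its cost, and we show how many rounds are needed to benefit from it.

\subsection{Hypothesis selection}

Write $d$ for total variation distance and $d(h,\cF)=\min_{f\in\cF}d(h,f)$. Throughout, $k\ge2$, $\alpha\in(0,1)$, $\beta\in(0,1/10]$, $\eps>0$, and $\beps=\min\{\eps,\eps^2\}$.

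\begin{definition}[Selector]
A \emph{$(C,\alpha,\beta)$-selector} for $\cF$ is an $\eps$-LDP algorithm that, for every $h$, with probability at least $1-\beta$ returns $\hat f\in\cF$ with $d(h,\hat f)\le C\,d(h,\cF)+\alpha$. We call $C$ the approximation factor. The least number of samples used by such a selector is $n^*(\cF;C,\alpha,\beta)$.
\end{definition}

Algorithms are sequentially interactive, as in~\cite{PAA24}; see Section~\ref{sec:ldp}. The best general bound we know of is the following.

\begin{theorem}[Main Theorem of \cite{PAA24}]\label{thm:paa}
Every class of $k$ distributions has a $(9,\alpha,\beta)$-selector with $O\big(\frac{k\log^2(1/\beta)}{\alpha^2\min\{\eps^2,1\}}\big)$ samples and $O(\log\log\frac1\beta\cdot\log\log k)$ rounds.
\end{theorem}

The accompanying lower bound, $\Omega(k/(\alpha^2\beps))$, comes from one family of product distributions~\cite{DR19,GKK20}. It says nothing about the class that a learner actually holds.

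\begin{quote}
How many samples does a given class require, and how many rounds does it take to match the best algorithm designed for that class?
\end{quote}

Even in the worst case, the two bounds differ by a factor of $\max\{1,\eps\}\log^2(1/\beta)$.

\begin{quote}
What is the correct dependence on $\eps$ and $\beta$?
\end{quote}

\subsection{Results and discussion}

We answer the first question in terms of a quantity $\kappa_C(\cF,\alpha)$, the conflict complexity, defined in Section~\ref{sec:conflict}. It concerns a single privatized sample and involves no interaction. For $C\ge3$ it is always $O((1+k/\beps)/\alpha^2)$.

\begin{theorem}[Informal Version of Theorems~\ref{thm:main} and~\ref{thm:lower}]\label{thm:informal}
Fix a constant $C\ge3$. For every class and every $\eps>0$, there is a $(C,\alpha,\beta)$-selector with
\[
O\big(\kappa_C(\cF,\alpha/2)\log(k/\beta)\big)
\]
samples. Any constant factor larger than $C$ is achievable with this many samples in $O(\log k)$ rounds. Conversely, every $(C,\alpha,\beta)$-selector uses $\Omega\big(\kappa_{2C+3}(\cF,2\alpha)\,(1+\frac{\log(1/\beta)}{1+\eps})\big)$ samples.
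\end{theorem}

\begin{corollary}[Sample Complexity of Every Class]\label{cor:class}
Let $\eps\le1$ and $\beta\le1/k$. For every $\cF$ and $C\ge3$, up to universal constants,
\[
\kappa_{2C+3}(\cF,2\alpha)\log\tfrac1\beta\ \lesssim\ n^*(\cF;C,\alpha,\beta)\ \lesssim\ \kappa_C(\cF,\alpha/2)\log\tfrac1\beta .
\]
\end{corollary}

Our answer to the second question is at least as good as Theorem~\ref{thm:paa} in every parameter.

\begin{theorem}[Informal Version of Theorems~\ref{thm:worst} and~\ref{thm:worstlower}]
For $\alpha\le1/12$, the worst-case sample complexity at approximation factor $9$ is
\[
\Theta\left(\frac{k\log(1/\beta)}{\alpha^2\min\{\eps,\eps^2\}}+\frac{\log(k/\beta)}{\alpha^2}\right).
\]
For $\eps\le k/\log\log k$, it is attained in $O(\log\log k)$ rounds, whatever the value of $\beta$.
\end{theorem}

Table~\ref{tab} compares these results with earlier ones. We comment on several aspects.

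\textbf{Dependence on the class.} Take $\alpha$, $\beta$ and $\eps$ constant. Theorem~\ref{thm:informal} gives factor $9$ from $O(\log k)$ samples for classes of bounded doubling dimension or bounded support size. For the tree class of Example~\ref{ex:tree} it uses $O(\log^2k)$ samples. Theorem~\ref{thm:paa} gives $O(k)$ in each case.

\textbf{Number of rounds.} Suppose that a class has a $(3,\alpha,\beta)$-selector with $n$ samples and arbitrarily many rounds. In the range of Corollary~\ref{cor:class}, it then has a $(10,4\alpha,\beta)$-selector with $O(n)$ samples and $O(\log k)$ rounds. This is nearly the fewest rounds possible. On the tree class, $t$ rounds require $\Omega(k^{1/(2t)})$ samples (Theorem~\ref{thm:rounds}), so polylogarithmically many samples require $\Omega(\log k/\log\log k)$ rounds.

\textbf{Approximation factor.} The factor $3$ cannot be improved in general, even without privacy~\cite{BKM19}. The two sides of Corollary~\ref{cor:class} evaluate $\kappa$ at parameters that differ by constant factors, and ``class-optimal'' is always meant in this sense. We do not prove optimality for every class at identical values of $C$ and $\alpha$. Outside the range of the corollary, the sample sizes may differ by a further factor $O(\log(k/\beta))$.

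\textbf{Computation.} The class-dependent algorithms obtain their randomizers from a minimax argument. We make no claim about their running time.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Method & Factor & Rounds & Samples\\\hline
\cite{GKK20}, $\beta=1/10$, $\eps<1$ & 27 & $\log\log k$ & $k\log k\log\log k/(\alpha^2\eps^2)$\\
\cite{KPRW25}, $\eps<1$ & 13 & 1 & $k^{3/2}\sqrt{\log k}\,\log(k/\beta)/(\alpha^2\eps^2)$\\
\cite{PAA24} & 9 & $\log\log\frac1\beta\log\log k$ & $k\log^2(1/\beta)/(\alpha^2\min\{\eps^2,1\})$\\\hline
Theorem~\ref{thm:worst}, $\eps\le k/\log k$ & 9 & $\log\log k$ & $k\log(1/\beta)/(\alpha^2\min\{\eps,\eps^2\})$\\
Theorem~\ref{thm:main}(i) & any constant $>3$ & $\log k$ & $\kappa_3(\cF,\alpha/2)\log(k/\beta)$\\
Theorem~\ref{thm:main}(ii) & 3 & one per sample & $\kappa_3(\cF,\alpha/2)\log(k/\beta)$\\\hline
\end{tabular}
\caption{Upper bounds for LDP hypothesis selection, up to constants in rounds and samples.}\label{tab}
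\end{table}

\subsection{Related work}

The closest class-dependent result is due to Chen and Rakhlin~\cite{CR25}. Their hybrid decision-estimation coefficient bounds the minimax risk over a finite union of convex models from both sides, at sample sizes that differ by logarithmic factors. Their framework covers LDP and applies to total variation balls, so the existence of some class-dependent characterization up to logarithms should be credited to them. Their algorithms choose a new query after every sample. What we add is the bound of $O(\log k)$ rounds, the constant-factor match in sample size including $\log(1/\beta)$, and the factor $3$ with high probability. Like their coefficient and Feldman's statistical query dimension~\cite{Fel17}, our definition measures information against a reference distribution.

Other instance-dependent LDP results concern two simple hypotheses~\cite{PAJL23}, non-interactive query release and learning~\cite{ENU20}, and structured univariate densities~\cite{AAS26}. Round separations from pointer chasing appear in~\cite{JMR20}, and our tree class is in that spirit.

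Testing convex sets through Hellinger affinity goes back to Le Cam and Birg\'e~\cite{LC73,Bir83}; we use the variational form found in~\cite{GJN15}. Choosing the query and the statistic in one minimax step follows exploration by optimization~\cite{LS20,FRSS22}, and our outer loops are boosting~\cite{FS97}. Without privacy, multiplicative weights and comparisons against a changing proxy have recently given fast selection with optimal factors~\cite{AAC26,KST26}.

\section{Preliminaries}

\textbf{Notation.} The domain $\cX$ is any measurable space, and $p[B]$ is the probability of $B$ under $p$. We fix $f^*\in\cF$ with $d(h,f^*)=d(h,\cF)$. Logarithms are natural unless marked, $\log\log k$ is taken to be at least $1$, and $x_+=\max\{x,0\}$.

\subsection{Locally private algorithms}\label{sec:ldp}

An \emph{$\eps$-local randomizer} ($\eps$-LR) is a randomized map $W$ on $\cX$ with $\Pr[W(x)\in A]\le e^\eps\Pr[W(x')\in A]$ for all $x,x',A$. In each round, an $\eps$-LDP algorithm assigns $\eps$-LRs to fresh samples, based on its coins and the earlier rounds, and observes their outputs. No sample is used twice.

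Let $Wp$ be the law of $W(x)$ for $x\sim p$. Then $e^{-\eps}\le dWp/dWq\le e^\eps$ for all $p,q$. When $W$ is clear, $\E_p\phi$ is the mean of $\phi$ under $Wp$. We write
\[
H_W^2(p,q)=\int\big(\sqrt{dWp}-\sqrt{dWq}\big)^2,\qquad\text{so that}\qquad d(Wp,Wq)^2\le H_W^2(p,q)\le2 .
\]
A \emph{public mixture} draws an index $i$ independently of $x$ and outputs $(i,W_i(x))$. A public mixture of $\eps$-LRs is an $\eps$-LR, and its $H^2$ is the average of the $H^2_{W_i}$.

\begin{lemma}[Splitting the Privacy Budget]\label{lem:rr}
For any events $B_1,\dots,B_r$, the following hold with $\sigma(r)=O(1+r/\beps)$.
\begin{enumerate}[label=(\roman*)]
\item Some $\eps$-LR $W$ satisfies $H_W^2(p,q)\ge\max_i(p[B_i]-q[B_i])^2/\sigma(r)$ for all $p,q$.
\item For $\xi,\gamma\in(0,1)$, one round with $O(\sigma(r)\xi^{-2}\log(2/\gamma))$ samples gives estimates of all the $h[B_i]$. Each estimate, individually, is within $\xi$ with probability at least $1-\gamma$.
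\end{enumerate}
\end{lemma}

This standard fact is proved in Appendix~\ref{app:facts}.

\subsection{Tournaments}

A \emph{tournament} names a winner for each pair of hypotheses. It is \emph{$(\lambda,a)$-sound at $f$} if $f$ beats every $f'$ with $d(f,f')>\lambda d(h,f)+a$. The \emph{loss-weight} of a hypothesis is its largest distance to a hypothesis that beats it, or $0$ if there is none. The following rule is due to Mahalanabis and \v Stefankovi\v c~\cite{MS08}.

\begin{lemma}[Minimum Loss-Weight]\label{lem:mlw}
If a tournament is $(\lambda,a)$-sound at $f$, then any $\hat f$ of minimum loss-weight satisfies $d(h,\hat f)\le(\lambda+1)d(h,f)+a$.
\end{lemma}
\begin{proof}
Let $\tau=\lambda d(h,f)+a$. The loss-weight of $f$ is at most $\tau$. A hypothesis farther than $\tau$ from $f$ loses to $f$, so its loss-weight exceeds $\tau$. Hence $d(\hat f,f)\le\tau$.
\end{proof}

The Scheff\'e set $B=Sch(f,f')$ is the set where the density of $f$ exceeds that of $f'$, so $f[B]-f'[B]=d(f,f')$. The \emph{Scheff\'e test} picks the hypothesis whose mass on $B$ is closer to an estimate of $h[B]$. If the estimate is within $\xi$, then $g\in\{f,f'\}$ wins whenever
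\begin{equation}\label{eq:scheffe}
d(f,f')>2d(h,g)+2\xi .
\end{equation}

\section{Conflict complexity}\label{sec:conflict}

Two possible targets conflict if they force opposite outcomes on some pair of a tournament.

\begin{definition}[Conflict]
Let $C\ge3$. Distributions $p,p'$ are in \emph{$(C,\alpha)$-conflict} if some $f,f'\in\cF$ satisfy
\[
d(f,f')>(C-1)\max\{d(p,f),d(p',f')\}+\alpha .
\]
\end{definition}

It would be expensive for one randomizer to separate every conflicting pair. We ask for less: given a guess $q$, the randomizer must separate $q$ from at least one member of every conflicting pair.

\begin{definition}[Conflict Complexity]\label{def:kappa}
A number $K>0$ is \emph{admissible} for $(\cF,C,\alpha)$ if, for every distribution $q$ on $\cX$, there is an $\eps$-LR $W_q$ such that
\[
\max\{H^2_{W_q}(q,p),\,H^2_{W_q}(q,p')\}\ge1/K\qquad\text{for all $p,p'$ in $(C,\alpha)$-conflict.}
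\]
The \emph{conflict complexity} $\kappa_C(\cF,\alpha)$ is the infimum of the admissible numbers.
\end{definition}

The dependence on $\eps$ is left implicit. The complexity is non-increasing in $C$ and $\alpha$. It is $0$ if $\cF$ has diameter at most $\alpha$, and it is at least $1/2$ otherwise.

\begin{proposition}[Bounds on the Conflict Complexity]\label{prop:bounds}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every class has $\kappa_3(\cF,\alpha)=O((1+k/\beps)/\alpha^2)$.
\item If every $S\subseteq\cF$ splits into at most $L$ parts of diameter at most $\mathrm{diam}(S)/16$, then $\kappa_9(\cF,\alpha)=O((1+L/\beps)/\alpha^2)$.
\item If every hypothesis is supported on at most $s$ points, then $\kappa_3(\cF,\alpha)=O(s/(\alpha^2\min\{\eps^2,1\}))$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:facts}.

\subsection{A class with logarithmic conflict complexity}

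The next example shows why it matters that the randomizer may depend on $q$.

\begin{example}[Tree Class]\label{ex:tree}
Take the complete $4$-ary tree of depth $D$. A point $x\in\cX$ assigns a sign $x_u$ to each non-root node $u$. For a node $v$, let $f_v$ be uniform on the points that equal $+1$ along the path from the root to $v$, including $v$. The class consists of the $k=4^D$ distributions $f_v$ with $v$ a leaf. Any two of them are at distance at least $1/2$.
\end{example}

Given $q$, walk down from the root, always moving to a child $u$ that maximizes $q[x_u=1]$. Apply Lemma~\ref{lem:rr}(i) to the $4D$ events $\{x_u=1\}$ examined along the way.

Suppose that $f,f'$ witness a $(6,\alpha)$-conflict between $p$ and $p'$. Then $f\neq f'$, and $d(p,f),d(p',f')<1/5$. The path of one of them, say $f$, leaves the walk: it takes a child $u'$ where the walk takes $u$. Now
\[
q[x_u=1]\ge q[x_{u'}=1],\qquad p[x_u=1]<\tfrac7{10},\qquad p[x_{u'}=1]>\tfrac45 .
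\]
So $p$ and $q$ differ by more than $1/20$ on an examined event, and $\kappa_6(\cF,\alpha)=O(1+\log k/\beps)$.

\section{A class-optimal algorithm for hypothesis selection}\label{sec:alg}

Our algorithms decide all $\binom k2$ pairs of the tournament together. We describe them for finite $\cX$; Appendix~\ref{app:main} removes this assumption.

\textbf{Matches and claims.} Fix $C\ge3$, $a>0$, $\delta\in[0,1/2]$, and a number $K\ge1$ that is admissible for $(\cF,C,a)$. Put $\lambda=(1+\delta)(C-1)$. A \emph{match} is a pair $e=\{f,f'\}$ with $d(f,f')\ge3a/2$. Its radius $\eta_e\ge0$ is defined by
\begin{equation}\label{eq:eta}
d(f,f')=\lambda\eta_e+3a/2 .
\end{equation}
The match has two \emph{claims}, $z=(e,f)$ and $\bar z=(e,f')$. The claim $(e,f)$ is \emph{true} if $d(h,f)\le\eta_e$.

We reject one claim in every match and declare its hypothesis the loser. Pairs that are not matches are decided arbitrarily. If no true claim is rejected, the tournament is $(\lambda,3a/2)$-sound at every hypothesis. We may assume that there is at least one match. Given a probability vector $w$ on matches, we put $v_z=w_e/2$ on each claim $z$ of $e$.

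\subsection{The one-round sieve}

The sieve uses $O(K)$ samples and no interaction to flag claims in a constant fraction of the matches. Convex duality gives a randomizer and a score for each claim, such that true claims score low and the average score is high. This alone is not enough, because a few enormous scores could account for the whole average.

We therefore rescale the scores around the smallest ball that holds half of the matches. If $h$ is near this ball, the scores are essentially bounded, so many must be high. If $h$ is far from it, every claim inside the ball is false and can safely be flagged.

Let $\delta>0$ and $\theta=\delta/(4\lambda)$. For $u\in\cF$, let $r_u(e)=\max_{f\in e}d(u,f)$, and let $\rho_u$ be the least $r$ with $w\{e:r_u(e)\le r\}\ge1/2$. Fix $u$ minimizing $\rho_u$, and set
\begin{equation}\label{eq:penalty}
\rho=\rho_u>0,\qquad R_e=\max\{\rho,r_u(e)\},\qquad g_{(e,f)}(p)=\frac{(d(p,f)-\eta_e)_+}{K\theta R_e}.
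\end{equation}
A match is \emph{inner} if $r_u(e)\le\rho$.

\begin{lemma}[Existence of Scores]\label{lem:scores}
There are an $\eps$-LR $W$, positive functions $\phi_z$ of its output, and numbers $b_z$ such that, for every distribution $p$,
\[
\E_p\phi_z\le b_z+g_z(p)\quad\text{for every claim }z,\qquad \sum_zv_z\big(b_z+\E_p[1/\phi_z]\big)\le2-\frac1{5K}.
\]
\end{lemma}

\begin{algo}[$\textsc{Sieve}(w,m)$]\label{alg:sieve}
\leavevmode
\begin{enumerate}
\item Apply the randomizer of Lemma~\ref{lem:scores} to $m$ fresh samples, obtaining $Y_1,\dots,Y_m$.
\item Compute $s_z=K\big(1-b_z+\frac1m\sum_j\log\phi_z(Y_j)\big)$ and $Z=\{z:s_z\ge1/20\}$.
\item If $v(Z)\ge\theta/60$, flag the claims in $Z$. Otherwise, flag all claims of inner matches.
\end{enumerate}
\end{algo}

\begin{theorem}[Analysis of Algorithm~\ref{alg:sieve}]\label{thm:sieve}
The matches that contain a flagged claim always have $w$-mass at least $\theta/60$. Each true claim is flagged with probability at most $4e^{-m/(20K)}$.
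\end{theorem}

Lemma~\ref{lem:scores} and Theorem~\ref{thm:sieve} are proved in Appendix~\ref{app:sieve}.

\subsection{The boosted tournament}

We repeat the sieve, shifting weight to the matches that have been flagged least.

\begin{algo}[\textsc{Boosted-Tournament}]\label{alg:boost}
Set
\[
T=\Big\lceil\frac{480\log_2k}\theta\Big\rceil,\qquad m=\Big\lceil20K\Big(\log4+\frac{T+\log(k^2/\beta)}{\log_2k}\Big)\Big\rceil .
\]
\begin{enumerate}
\item Start with a counter $N_z=0$ for every claim.
\item In each of $T$ rounds, run $\textsc{Sieve}(w,m)$ with $w_e\propto2^{-N_z-N_{\bar z}}$, where $z,\bar z$ are the claims of $e$. Add $1$ to the counter of every flagged claim.
\item In each match, reject a claim with the larger counter.
\end{enumerate}
\end{algo}

\begin{theorem}[Analysis of Algorithm~\ref{alg:boost}]\label{thm:boost}
The algorithm uses $O((C/\delta)\log k)$ rounds and $O((C/\delta)^2K\log(k/\beta))$ samples. With probability at least $1-\beta$, it rejects no true claim.
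\end{theorem}

\subsection{The sequential tournament}

If the weights are updated after every sample, we can take $\delta=0$.

\begin{lemma}[Existence of Evidence]\label{lem:evidence}
Let $\delta=0$. For every $w$ there are an $\eps$-LR and positive functions $\psi_z$ of its output with two properties. First, $\E_p\psi_{(e,f)}\le1$ whenever $d(p,f)\le\eta_e$. Second, $\sum_ew_e\,\E_p(\psi_z\psi_{\bar z})^{-1/4}\le1-1/(8K)$ for every $p$.
\end{lemma}

\begin{algo}[\textsc{Sequential-Tournament}]\label{alg:seq}
\leavevmode
\begin{enumerate}
\item Start with $M_z=1$ for every claim.
\item Repeat $n=\lceil12K\log(2k^2/\beta)\rceil$ times: use Lemma~\ref{lem:evidence} with $w_e\propto(M_zM_{\bar z})^{-1/4}$, obtain an output $Y$ from one fresh sample, and multiply each $M_z$ by $\psi_z(Y)$.
\item In each match, reject a claim with the larger $M_z$.
\end{enumerate}
\end{algo}

\begin{theorem}[Analysis of Algorithm~\ref{alg:seq}]\label{thm:seq}
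With probability at least $1-\beta$, the algorithm rejects no true claim.
\end{theorem}

Following either tournament by the minimum loss-weight rule gives our main theorem. The proofs are in Appendix~\ref{app:main}.

\begin{theorem}[Class-Dependent Selection]\label{thm:main}
Let $\cF$ be a class of $k$ distributions on any domain, let $\eps>0$ and $C\ge3$, and put $\kappa=\kappa_C(\cF,\alpha/2)$.
\begin{enumerate}[label=(\roman*)]
\item For each $\delta\in(0,1/2]$, there is a $((1+\delta)C,\alpha,\beta)$-selector with $O((C/\delta)^2\kappa\log(k/\beta))$ samples and $O((C/\delta)\log k)$ rounds.
\item There is a $(C,\alpha,\beta)$-selector with $O(\kappa\log(k/\beta))$ samples.
\end{enumerate}
The implied constants are universal.
\end{theorem}

\section{Worst-case selection at every privacy level}

On the hardest classes, Theorem~\ref{thm:main} loses a factor $\log k$ when $\beta$ is constant. We remove it by first shrinking the class. The growing groups below come from~\cite{GKK20}. The idea of requiring accuracy only from the tests that involve $f^*$ is the critical-query analysis of~\cite{PAA24}. In place of the random backup list of~\cite{AJOS14,GKK20,PAA24} we use a deterministic one, which needs no amplification.

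\begin{lemma}[Anchors]\label{lem:anchors}
Let $S\subseteq\cF$, and let $G$ be an integer with $2\le G\le|S|$. There are a set $A\subseteq S$ with $|A|\le G\log|S|+1$ and a partition of $S$ into at most $5|S|/G$ groups of size at most $G$, such that $d(f,A)\le d(f,f')$ for all distinct $f,f'$ in the same group.
\end{lemma}

\begin{algo}[\textsc{Anchored-Round-Robin}]\label{alg:anchor}
Start with $S=\cF$ and $\cL=\emptyset$. All Scheff\'e tests use Lemma~\ref{lem:rr}(ii) with $\xi=\alpha/8$.
\begin{enumerate}
\item While $|S|>11k^{1/3}$, do the following in one round.
\begin{enumerate}
\item Put $x=k/|S|$ and $G=\lceil10x^{1/3}\rceil$. Apply Lemma~\ref{lem:anchors}, and add $A$ to $\cL$.
\item Test all pairs inside each group, with $\gamma=\beta/(4xG)$.
\item Keep in $S$ only the hypotheses that won all of their tests.
\end{enumerate}
\item Add $S$ to $\cL$. Test all pairs in $\cL$ with $\gamma=\beta/(2k)$, and return a member of $\cL$ of minimum loss-weight.
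\end{enumerate}
\end{algo}

\begin{theorem}[Analysis of Algorithm~\ref{alg:anchor}]\label{thm:worst}
The algorithm is a $(9,\alpha,\beta)$-selector with $O(\log\log k)$ rounds and
\[
O\Big(\frac1{\alpha^2}\Big[\Big(\frac k\beps+\log\log k\Big)\log\frac1\beta+\log k\Big]\Big)
\]
samples. A variant with more rounds uses $O\big(\frac{k\log(1/\beta)}{\alpha^2\beps}+\frac{\log(k/\beta)}{\alpha^2}\big)$ samples.
\end{theorem}

The proofs are in Appendix~\ref{app:worst}.

\section{Lower bounds}

The three bounds below are proved in Appendix~\ref{app:lower}. The first two allow any number of rounds.

\begin{theorem}[Every Class]\label{thm:lower}
For every $\cF$, $C\ge1$ and $\eps>0$,
\[
n^*(\cF;C,\alpha,\beta)\ge10^{-4}\,\kappa_{2C+3}(\cF,2\alpha)\,\max\Big\{1,\frac{\log(1/\beta)}{1+\eps}\Big\}.
\]
\end{theorem}

\begin{theorem}[Worst Case]\label{thm:worstlower}
For $k\ge2$ and $\alpha\le1/12$, there is a class of $k$ distributions with $n^*(\cF;C,\alpha,\beta)=\Omega\big(\frac{k\log(1/\beta)}{\alpha^2\beps}+\frac{\log(k/\beta)}{\alpha^2}\big)$ for every $C$.
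\end{theorem}

\begin{theorem}[Rounds]\label{thm:rounds}
Let $\eps\le1$ and $\alpha<1/2$. For every $C$, a $t$-round $(C,\alpha,1/10)$-selector for the tree class uses $\Omega(k^{1/(2t)}/\eps^2)$ samples.
\end{theorem}

For comparison, Theorem~\ref{thm:main}(i) with $C=6$ and $\delta=1/2$ gives a $(9,\alpha,1/10)$-selector for the tree class with $O(\log^2k/\eps^2)$ samples and $O(\log k)$ rounds.

\appendix

\section{Auxiliary facts}\label{app:facts}

\subsection{Proof of Lemma~\ref{lem:rr}}
Let $\eps_0=\min\{\eps,1\}$ and $b=\max\{1,\lfloor\eps\rfloor\}$. Split the events into $\lceil r/b\rceil$ blocks of size at most $b$. The randomizer of a block reports the indicator of each of its events, flipped independently with probability $1/(1+e^{\eps_0})$. It is an $\eps$-LR because $b\eps_0\le\eps$.

Under $p$, the bit for $B_i$ has mean $1/(1+e^{\eps_0})+\tanh(\eps_0/2)\,p[B_i]$. Put $\sigma(r)=\lceil r/b\rceil/\tanh^2(\eps_0/2)=O(1+r/\beps)$. For (i), take the uniform public mixture of the blocks and use $H^2\ge d^2$ on the block of $B_i$. For (ii), give each block $\lceil\xi^{-2}\tanh^{-2}(\eps_0/2)\log(2/\gamma)\rceil$ samples and apply Hoeffding's inequality to each bit. \qed

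\subsection{Proof of Proposition~\ref{prop:bounds}}
Fix $q$, and let $B_g=Sch(g,q)$ for $g\in\cF$. For every $p$,
\begin{equation}\label{eq:dev}
p[B_g]-q[B_g]\ge d(q,g)-d(p,g).
\end{equation}
Let $f,f'$ witness a $(C,\alpha)$-conflict between $p,p'$. One of them, say $f$, is at distance at least $d(f,f')/2$ from $q$. Hence
\begin{equation}\label{eq:far}
d(q,f)>\tfrac{C-1}2\,d(p,f)+\alpha/2 .
\end{equation}

(i) With $C=3$, these inequalities give $p[B_f]-q[B_f]>\alpha/2$. Lemma~\ref{lem:rr}(i), applied to the $k$ events $B_g$, gives $\kappa_3\le4\sigma(k)/\alpha^2$.

(ii) For $j\ge0$ let $r_j=2^j\alpha$. Split $\{g\in\cF:d(q,g)\le r_j\}$ into at most $L$ parts of diameter at most $r_j/8$, and choose a representative of each. Let $W_j$ be the randomizer of Lemma~\ref{lem:rr}(i) for the events $B_g$ of these representatives. Let $W$ be the public mixture of the $W_j$ with probabilities $\frac344^{-j}$.

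By \eqref{eq:far} with $C=9$, we have $d(p,f)<d(q,f)/4$, and $r_j/2<d(q,f)\le r_j$ for some $j\ge0$. For the representative $g$ of $f$ at this scale, the right side of \eqref{eq:dev} is at least $\frac34d(q,f)-2d(f,g)\ge r_j/8$. Therefore $H_W^2(q,p)\ge3\alpha^2/(256\,\sigma(L))$.

(iii) Let $U$ be the union of the supports. We may take $B_f$ inside the support of $f$. Since $p[B_f]-q[B_f]>\alpha/2$, Cauchy--Schwarz gives $\sum_{x\in U}(p[\{x\}]-q[\{x\}])^2\ge\alpha^2/(4s)$. For a uniformly random $B\subseteq U$, the variance of $p[B]-q[B]$ is a quarter of this sum. The public mixture over $B$ of the one-event randomizers thus has $H_W^2(q,p)\ge\alpha^2/(16s\,\sigma(1))$. \qed

\subsection{A duality lemma}

\begin{lemma}\label{lem:dual}
Let $\cX$ be finite and let $v$ be a probability vector on claims. For each $z$, let $\Delta_z$ be a nonempty closed convex set of distributions, and let $g_z$ be continuous and convex on $\Delta_z$. Suppose that for every distribution $q$ and all $p_z\in\Delta_z$, some $\eps$-LR $W$ has
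\[
\sum_zv_z\big(g_z(p_z)+H_W^2(q,p_z)\big)>\gamma .
\]
Then there are a single $\eps$-LR and functions $\phi_z$ with values in $[e^{-\eps/2},e^{\eps/2}]$ such that, with $b_z=\max_{p\in\Delta_z}(\E_p\phi_z-g_z(p))$,
\[
\sum_zv_z\big(b_z+\E_q[1/\phi_z]\big)\le2-\gamma\qquad\text{for every }q .
\]
\end{lemma}
\begin{proof}
Each choice of $W$ and $(\phi_z)$ defines a continuous convex function
\[
J(\pi)=\sum_zv_z\big(g_z(p_z)+2-\E_{p_z}\phi_z-\E_q[1/\phi_z]\big)
\]
on the compact convex set of tuples $\pi=(q,(p_z))$. If $\phi_z=\sqrt{dWq/dWp_z}$, the last three terms sum to $H_W^2(q,p_z)$. So the open sets $\{J>\gamma\}$ cover all tuples, and finitely many $J_1,\dots,J_r$ suffice.

The convex set $\{t\in\mathbb R^r:\exists\pi\ \forall i,\ t_i\ge J_i(\pi)\}$ is then disjoint from $(-\infty,\gamma]^r$. A separating hyperplane gives a probability vector $c$ with $\sum_ic_iJ_i\ge\gamma$ everywhere. This sum is the function $J$ of the public mixture with probabilities $c$, where $\phi_z(i,y)=\phi_{z,i}(y)$. Minimizing it over each $p_z$ gives the conclusion.
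\end{proof}

\section{Analysis of Theorem~\ref{thm:sieve} (the sieve)}\label{app:sieve}

\subsection{Proof of Lemma~\ref{lem:scores}}
We apply Lemma~\ref{lem:dual} with every $\Delta_z$ equal to the whole simplex, $g_z$ as in \eqref{eq:penalty}, and $\gamma=1/(5K)$. Fix $q$ and $(p_z)$, and take $W=W_q$ from Definition~\ref{def:kappa}. Call a match $e$ \emph{quiet} if both of its claims $z=(e,f)$ satisfy
\[
H_W^2(q,p_z)<1/K\qquad\text{and}\qquad d(p_z,f)\le\eta_e+\theta R_e .
\]
Any other match has a claim with $g_z(p_z)+H_W^2(q,p_z)\ge1/K$. If the quiet matches have mass at most $1/2$, the sum in the hypothesis of Lemma~\ref{lem:dual} is at least $1/(4K)>\gamma$, as required. Suppose instead that they have mass greater than $1/2$.

Write $t_e=(C-1)\eta_e+a$ and $\tau_e=t_e+(C-1)\theta R_e$. By the choice of $W$, no two of the distributions $p_z$ of quiet matches are in $(C,a)$-conflict. Hence, for quiet $e,e_0$ and any $f\in e$, $f_0\in e_0$,
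\begin{equation}\label{eq:quiet}
d(f,f_0)\le\max\{\tau_e,\tau_{e_0}\}.
\end{equation}
Take $e_0=e$, and use \eqref{eq:eta} and $\delta\le1/2$. This gives $(1+\delta)t_e\le\lambda\eta_e+3a/2\le\tau_e$, so $t_e\le(C-1)\theta R_e/\delta$. Every quiet match therefore satisfies
\[
\tau_e\le(1+1/\delta)(C-1)\theta R_e=\lambda\theta R_e/\delta=R_e/4 .
\]

The inner matches have mass at least $1/2$, so some match $e_0$ is both inner and quiet. Pick $f_0\in e_0$. Then $d(u,f_0)\le\rho$ and $R_{e_0}=\rho$. For every quiet $e$, \eqref{eq:quiet} gives $r_{f_0}(e)\le R_e/4$. By the triangle inequality $R_e\le\rho+R_e/4$, so $R_e\le4\rho/3$ and $r_{f_0}(e)\le\rho/3$.

Thus $\rho_{f_0}\le\rho/3<\rho$, contradicting the choice of $u$. \qed

\subsection{Mass of the flagged matches}
If $Z$ is flagged, the matches that meet it have $w$-mass at least $v(Z)\ge\theta/60$. Otherwise the inner matches are flagged, and they have mass at least $1/2\ge\theta/60$.

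\subsection{Probability of flagging a true claim}
Let $\ell=m/K$ and $\bar s=\sum_zv_zs_z$. Using independence, $x\le e^{x-1}$ and Lemma~\ref{lem:scores},
\begin{equation}\label{eq:up}
\E e^{\ell s_z}=e^{m(1-b_z)}(\E_h\phi_z)^m\le e^{m(\E_h\phi_z-b_z)}\le e^{\ell Kg_z(h)} .
\end{equation}
Since $\prod_z\phi_z^{-v_z}\le\sum_zv_z/\phi_z$, the same steps give
\begin{equation}\label{eq:down}
\E e^{-\ell\bar s}\le\exp\Big(m\Big[\sum_zv_z\big(b_z+\E_h[1/\phi_z]\big)-2\Big]\Big)\le e^{-\ell/5}.
\end{equation}

Let $z_0=(e_0,f_0)$ be true. Then $g_{z_0}(h)=0$, so $\Pr[z_0\in Z]\le e^{-\ell/20}$ by \eqref{eq:up}. This finishes the proof unless $e_0$ is inner.

Suppose that $e_0$ is inner. Its hypotheses are within $2\rho$ of each other and $\lambda\ge2$, so $\eta_{e_0}\le\rho$ and $d(h,u)\le2\rho$. Every claim $z=(e,f)$ then has $d(h,f)\le2\rho+R_e\le3R_e$, and hence $Kg_z(h)\le3/\theta$. Put $X=\sum_zv_z(s_z-3/\theta)_+$. By Jensen's inequality and \eqref{eq:up},
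\[
\E e^{\ell X}\le\sum_zv_z\big(1+\E e^{\ell(s_z-3/\theta)}\big)\le2 .
\]
Markov's inequality gives $\Pr[X\ge1/20]\le2e^{-\ell/20}$. With \eqref{eq:down}, it also gives $\Pr[\bar s\le3/20]\le e^{-\ell/20}$. Outside these two events,
\[
\frac3{20}<\bar s\le\frac1{20}+\frac3\theta\,v(Z)+X<\frac2{20}+\frac3\theta\,v(Z).
\]
Then $v(Z)>\theta/60$, so the flagged set is $Z$. In total, $z_0$ is flagged with probability at most $4e^{-\ell/20}$. \qed

\section{Analysis of Theorem~\ref{thm:main} (class-dependent selection)}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:boost}}
The bounds on $T$ and $Tm$ follow from $1/\theta=O(C/\delta)$ and $K\ge1$.

The potential $\sum_e2^{-N_z-N_{\bar z}}$ starts below $k^2$. By Theorem~\ref{thm:sieve}, each round multiplies it by at most $1-\theta/120$. At the end it is at most $k^22^{-\theta T/120}\le k^{-2}$. So every match has $N_z+N_{\bar z}\ge2\log_2k$, and every rejected claim has $N_z\ge\log_2k$.

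In each round, given the past, a true claim is flagged with probability at most $4e^{-m/(20K)}<1$. A union bound over subsets of the rounds gives
\[
\Pr[N_z\ge\log_2k]\le2^T\big(4e^{-m/(20K)}\big)^{\log_2k}\le2^Te^{-T}\beta/k^2\le\beta/k^2 .
\]
There are fewer than $k^2$ claims. \qed

\subsection{Proof of Lemma~\ref{lem:evidence}}
Take $\Delta_{(e,f)}=\{p:d(p,f)\le\eta_e\}$ and $g_z=0$. By \eqref{eq:eta}, any $p_z\in\Delta_z$ and $p_{\bar z}\in\Delta_{\bar z}$ are in $(C,a)$-conflict. So $\sum_zv_zH^2_{W_q}(q,p_z)\ge1/(2K)$, and Lemma~\ref{lem:dual} applies with $\gamma=1/(4K)$. Here $b_z>0$, and $\psi_z=\phi_z/b_z$ has the first property. By the AM--GM inequality,
\[
(\psi_z\psi_{\bar z})^{-1/4}\le\tfrac14\big(b_z+1/\phi_z+b_{\bar z}+1/\phi_{\bar z}\big).
\]
Taking expectations and averaging with $w_e=2v_z$ gives at most $(2-\gamma)/2=1-1/(8K)$. \qed

\subsection{Proof of Theorem~\ref{thm:seq}}
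Let $A=2k^2/\beta$ and $\Phi=\sum_e(M_zM_{\bar z})^{-1/4}$. Applying Lemma~\ref{lem:evidence} at each step, the final values satisfy $\E M_z\le1$ for every true claim, and $\E\Phi\le k^2e^{-n/(8K)}\le k^2A^{-3/2}$.

By Markov's inequality, with probability at least $1-2k^2/A=1-\beta$, every true claim has $M_z<A$ and also $\Phi<A^{-1/2}$. The second event gives $M_zM_{\bar z}>A^2$ in every match. So every rejected claim has $M_z>A$ and is not true. \qed

\subsection{General domains and the approximation guarantee}
If $\kappa=0$, the class has diameter at most $\alpha/2$ and any output is correct. Otherwise $K=2\kappa\ge1$ is admissible for $(\cF,C,\alpha/2)$. Put $\xi=\alpha/(8C)$ and $a=\alpha/2+(C-1)\xi$.

Let $\mu=\sum_{f\in\cF}f$. Partition $\cX$ into finitely many cells by rounding all densities $df/d\mu\in[0,1]$ down to multiples of $\xi/k$. Merge the $\mu$-null cells into a cell of positive measure. Let $P$ map a point to its cell, and let $Q$ map a cell to a draw from $\mu$ conditioned on that cell. The densities of $f$ and $QPf$ differ by at most $\xi/k$ almost everywhere, and $\mu[\cX]=k$. Hence
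\[
d(f,QPf)\le\xi,\qquad d(f,f')-2\xi\le d(Pf,Pf')\le d(f,f').
\]

Consider the indexed family $P\cF$ on the finite set of cells. For any distribution $p$ on cells, $d(Qp,f)\le d(p,Pf)+\xi$. So if $p,p'$ are in $(C,a)$-conflict for $P\cF$, then $Qp,Qp'$ are in $(C,\alpha/2)$-conflict for $\cF$. The $\eps$-LRs $W_{Qq}\circ Q$ therefore show that $K$ is admissible for $(P\cF,C,a)$.

Run Algorithm~\ref{alg:boost} or Algorithm~\ref{alg:seq} on $P\cF$, replacing each sample by its cell. With probability at least $1-\beta$, the tournament is $(\lambda,3a/2)$-sound at every hypothesis for the target $Ph$. We have $d(Ph,Pf)\le d(h,f)$ and $3a/2+2\xi\le\alpha$. So the same tournament on $\cF$ is $(\lambda,\alpha)$-sound for $h$. Lemma~\ref{lem:mlw} at $f^*$ gives approximation factor $\lambda+1\le(1+\delta)C$, where $\delta=0$ in part (ii). \qed

\section{Analysis of Theorem~\ref{thm:worst} (anchored round-robin)}\label{app:worst}

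\subsection{Proof of Lemma~\ref{lem:anchors}}
Let $s=|S|$ and $\nu=\lceil s/G\rceil\le2s/G$. Let $N(f)$ consist of $\nu$ members of $S$ nearest to $f$, including $f$. For any collection of these sets, some member of $S$ lies in at least a $1/G$ fraction of them. Choosing such members greedily gives a set $A$ of size at most $G\log s+1$ that meets every $N(f)$.

Join each $f$ to the other members of $N(f)$. A subgraph on $j$ vertices has at most $j(\nu-1)$ edges, so it has a vertex of degree less than $2\nu$. The graph can therefore be properly colored with $2\nu$ colors. Cutting the color classes into groups of size at most $G$ gives at most $s/G+2\nu\le5s/G$ groups.

If $f'\neq f$ is in the group of $f$, then $f'\notin N(f)$. So $f'$ is no closer to $f$ than a member of $A\cap N(f)$. \qed

\subsection{Number of rounds}
Let $x_1=1,x_2,\dots,x_T\le k$ be the values of $x$ in the loop. Each group keeps at most one hypothesis, so
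\begin{equation}\label{eq:growth}
x_{t+1}\ge x_tG/5\ge2x_t^{4/3}.
\end{equation}
Hence $T=O(\log\log k)$. Lemma~\ref{lem:anchors} applies in each round because $G\le11k^{1/3}<|S|$.

\subsection{Approximation guarantee}
In round $t$, fewer than $G$ tests involve $f^*$. So all tests involving $f^*$ in the loop are accurate, except with probability at most $\sum_t\beta/(4x_t)\le\beta/2$.

On that event, either $f^*$ survives and joins $\cL$, or it loses to some $f'$ in its group. In the second case $d(f^*,f')\le2d(h,\cF)+2\xi$ by \eqref{eq:scheffe}, and an anchor of that round is at least as close to $f^*$. In both cases $d(h,\cL)\le3d(h,\cF)+\alpha/4$.

Except with probability $\beta/2$, the last tournament is $(2,2\xi)$-sound at the best member of $\cL$. Lemma~\ref{lem:mlw} then gives $d(h,\hat f)\le3d(h,\cL)+\alpha/4\le9d(h,\cF)+\alpha$.

\subsection{Number of samples}
Round $t$ runs at most $|S|G=O(kx_t^{-2/3})$ tests. By Lemma~\ref{lem:rr}(ii), it uses
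\[
O\big(\alpha^{-2}(1+kx_t^{-2/3}/\beps)\log(x_t/\beta)\big)
\]
samples. By \eqref{eq:growth}, $\sum_tx_t^{-2/3}\log(x_t/\beta)=O(\log(1/\beta))$ and $\sum_t\log x_t\le4\log k$. So the loop uses
\begin{equation}\label{eq:loop}
O\big(\alpha^{-2}[(k/\beps+T)\log(1/\beta)+\log k]\big)
\end{equation}
samples. It collects $O(\sum_tx_t^{1/3}\log k)=O(k^{1/3}\log k)$ anchors. The last round therefore uses $O(\alpha^{-2}(1+k^{2/3}\log^2k/\beps)\log(k/\beta))$ samples. Adding the two bounds proves the first claim.

For the variant, let $R=\log(k/\beta)/\log(1/\beta)$, and also leave the loop as soon as $|S|\le k/R$. Then $T\le1+\log_2R$, so the term $T\log(1/\beta)$ in \eqref{eq:loop} is $O(\log(k/\beta))$. After $S$ is added, $|\cL|=O(k/R+k^{1/3}\log k)$.

Replace the last tournament by the $(3,\alpha/4,\beta/2)$-selector for $\cL$ from Theorem~\ref{thm:main}(ii). The approximation guarantee is unchanged. By Proposition~\ref{prop:bounds}(i), this step uses $O(\alpha^{-2}(1+|\cL|/\beps)\log(k/\beta))$ samples, and $|\cL|\log(k/\beta)=O(k\log(1/\beta))$. \qed

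\section{Proofs of the lower bounds}\label{app:lower}

Transcripts include the coins of the algorithm. By padding with constant randomizers, we may assume that exactly $n$ samples are used.

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix a selector and a distribution $q$. Let $W_t$ be the randomizer that it assigns to sample $t$. Define a public mixture $W$ as follows: draw $t\in\{1,\dots,n\}$ uniformly, simulate the first $t-1$ steps on samples from $q$, and output $t$, the simulated transcript, and $W_t(x)$. Then
\[
nH_W^2(q,p)=\E\sum_tH^2_{W_t}(q,p).
\]
Here and below, expectations refer to a run on $q$. Let $\omega=10^{-4}\max\{1,\log(1/\beta)/(1+\eps)\}$. It suffices to show that $n/\omega$ is admissible for $(\cF,2C+3,2\alpha)$.

\emph{Likelihood ratios.} Suppose that $H_W^2(q,p)<\omega/n$. Let $Y_t$ be the $t$-th message and $X_t=\sqrt{dW_tp/dW_tq}\,(Y_t)-1$. The likelihood ratio of the transcript is $\Lambda=\prod_t(1+X_t)^2$.

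Given the past, $X_t$ has second moment $H^2_{W_t}(q,p)$ and mean $-H^2_{W_t}(q,p)/2$. So $\E\sum_tX_t^2\le\omega$. Splitting $\sum_tX_t$ into a martingale and its drift gives $\E|\sum_tX_t|\le\sqrt\omega+\omega/2$. By Markov's inequality, with probability at least $7/8$,
\[
\sum_tX_t^2\le16\omega\qquad\text{and}\qquad\Big|\sum_tX_t\Big|\le16\sqrt\omega+8\omega .
\]

For $x\ge-1/2$ we have $\log(1+x)\ge x-x^2$. If $X_t<-1/2$, privacy gives $\log(1+X_t)\ge-\eps/2\ge X_t-2\eps X_t^2$. So on this event
\[
\log\Lambda\ge-32\sqrt\omega-48\omega-64\eps\omega .
\]
If $\omega=10^{-4}$, the last term can be omitted, since then all $|X_t|\le1/2$. For either value of $\omega$ we get $\log\Lambda\ge-\frac12\log(1/\beta)$, that is, $\Lambda\ge\sqrt\beta$.

\emph{Conflicting targets.} Let $f,f'$ witness a $(2C+3,2\alpha)$-conflict between $p,p'$. An output that is correct for $p$ is within $(C+1)d(p,f)+\alpha$ of $f$, and likewise for $p'$ and $f'$. So no output is correct for both. In a run on $q$, the output is therefore wrong for one of them, say $p$, with probability at least $1/2$.

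If $H_W^2(q,p)<\omega/n$, then a run on $p$ fails with probability at least $(\frac12-\frac18)\sqrt\beta$. This exceeds $\beta$ because $\beta\le1/10$. Hence $H_W^2(q,p)\ge\omega/n$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:worstlower}}
We use the sparse-mean family of~\cite{DR19} and a change of measure in the style of~\cite{MT04}. Let $f_0$ be uniform on $\{\pm1\}^{k-1}$, and let $f_i(x)=(1+\tau x_i)f_0(x)$ with $\tau=6\alpha\le1/2$. All pairwise distances are $3\alpha$, so a selector must identify any $h\in\cF$.

Fix an $\eps$-LR $W$. For $X\sim f_0$, let $m(y)=\E[X\mid W(X)=y]$. Then $dWf_i/dWf_0=1+\tau m_i$ and $\E_{f_0}m_i=0$. The inequality $\log(1+x)\ge x-x^2$ gives
\[
\KL(Wf_0\|Wf_i)\le\tau^2\,\E_{f_0}m_i^2 .
\]

Given $y$, the density of $X$ with respect to $f_0$ lies in $[e^{-\eps},e^\eps]$. Bessel's inequality gives $\|m\|_2^2\le(e^\eps-1)^2$. Jensen's inequality gives
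\[
e^{\|m\|_2^2}\le\E[e^{\langle m,X\rangle}\mid y]\le e^{\eps}e^{\|m\|_2^2/2},
\]
so $\|m\|_2^2\le2\eps$. Together with $|m_i|\le1$, we obtain $\|m\|_2^2\le\min\{3\beps,k-1\}$.

Let $P_i$ be the law of the transcript under $f_i$. By the chain rule, some $i\ge1$ has $\KL(P_0\|P_i)\le n\tau^2\min\{3\beps/(k-1),1\}$. The Bretagnolle--Huber inequality gives $2\beta\ge\frac12e^{-\KL(P_0\|P_i)}$. Hence $n=\Omega(\alpha^{-2}(k/\beps+1)\log(1/\beta))$.

Finally, $\KL(f_i\|f_0)\le\tau^2$, so Fano's inequality gives $n\tau^2\ge0.9\log k-\log2$. This supplies the term $\alpha^{-2}\log k$ for $k\ge3$; for $k=2$ it is already covered. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}
Let $j=\lfloor(D-1)/t\rfloor\ge D/t-1$. Draw a uniform leaf $v$, and let $v_r$ be its ancestor at depth $rj$. In the \emph{real} experiment all samples come from $f_v$, and the selector outputs $f_v$ with probability at least $9/10$. In the \emph{ideal} experiment the samples of round $r$ come from $f_{v_r}$. Since $tj<D$, the selector then outputs $f_v$ with probability at most $1/4$.

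Consider round $r$ of the ideal experiment. Condition on $v_{r-1}$ and on the earlier transcript. The randomizers of the round are now fixed, and $v$ is uniform among the leaves below $v_{r-1}$.

Let $u$ be a node $i$ levels below $v_{r-1}$, with parent $u^-$. With respect to $f_{v_{r-1}}$, the signed measure $f_u-f_{u^-}$ has density $2^{i-1}x_u$ on the event that the $i-1$ intermediate signs are $+1$, and density $0$ elsewhere. For fixed $i$, these $4^i$ densities are orthogonal in $L_2(f_{v_{r-1}})$ and have squared norm $2^{i-1}$. For any $g:\cX\to[-1,1]$, Bessel's inequality bounds the average of $(\int g\,d(f_u-f_{u^-}))^2$ over these nodes by $2^{-i-1}$. Summing along the path from $v_r$ to $v$ with Minkowski's inequality,
\begin{equation}\label{eq:bessel}
\E\Big(\int g\,d(f_v-f_{v_r})\Big)^2\le\Big(\sum_{i>j}2^{-(i+1)/2}\Big)^2\le3\cdot2^{-j}.
\end{equation}

For an $\eps$-LR $W$, let $\mu_x$ be the law of $W(x)$ and fix $x_0\in\cX$. The functions $g_y(x)=\big(\frac{d\mu_x}{d\mu_{x_0}}(y)-1\big)/(e^\eps-1)$ take values in $[-1,1]$. Bounding $\KL$ by the $\chi^2$-divergence gives
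\[
\KL(Wp\|Wp')\le e^\eps(e^\eps-1)^2\int\Big(\int g_y\,d(p-p')\Big)^2d\mu_{x_0}(y).
\]
For $\eps\le1$ the prefactor is at most $9\eps^2$. By \eqref{eq:bessel} and the chain rule, the divergence of the ideal law of $(v,\text{transcript})$ from the real one is at most $27n\eps^22^{-j}$. By Pinsker's inequality it is at least $2(9/10-1/4)^2$. Since $2^j\ge k^{1/(2t)}/2$, we conclude that $n=\Omega(k^{1/(2t)}/\eps^2)$. \qed

\end{document}
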